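# Optimal oracle complexity of geometric methods for quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnanti and Perakis showed that cutting plane methods solve an $n$-variable variational inequality approximately in $O(nL_1)$ iterations if the problem function is strongly-f-monotone (cocoercive). We obtain a bound of the same order for every continuous quasimonotone function, whether or not a Minty solution exists. The feasible set is a convex body with known inner and outer radii, given by a separation oracle. Our input size $L_2$, which extends $L_1$, is logarithmic in these radii, the accuracy, a bound on the function, and a radius of uniform continuity.

The algorithm is deterministic. It uses $O(nL_2)$ function evaluations, $O(nL_2)$ separation calls, and polynomially many real arithmetic operations. No deterministic algorithm improves the worst-case order of either oracle count. The main observation is that, when the cuts become inconsistent, they determine an exact zero of the function, which can be computed with no further oracle call.

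## 1 Introduction

We study the number of oracle calls needed to solve the variational inequality problem (VIP)

$$VI(f,K):\quad \text{find } x^{opt}\in K \text{ such that } f(x^{opt})^t(y-x^{opt})\ge 0\quad \forall y\in K, \tag{1}$$

where $K\subseteq R^n$ is compact and convex and $f:K\to R^n$. Following Magnanti and Perakis [8, Definition 8], we call $x\in K$ an *$\epsilon$-near optimal solution* if $f(x)^t(x-y)\le\epsilon$ for all $y\in K$.

The main result of [8] (Theorems 5.2 and 5.3 there) assumes strong-f-monotonicity: for some $\alpha>0$,

$$[f(x)-f(y)]^t(x-y)\ge \alpha\|f(x)-f(y)\|^2\quad\forall x,y\in K.$$

It states that a cutting plane method that reduces volume by a factor $b$ per step visits an $\epsilon$-near optimal solution within $O(nL_1/\log(1/b))$ steps, where $L_1$ is the input size. Identifying that solution takes one linear optimization over $K$ for each feasible center.

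Later work weakened the hypothesis. Nemirovski, Onn and Rothblum [10] treat monotone functions by averaging the centers. Goffin, Marcotte and Zhu [4] and Marcotte and Zhu [9] study analytic center methods under generalized monotonicity. The most general bounds polynomial in $n$ and $\log(1/\epsilon)$ that we know in the literature rest on a *Minty solution*, or a weak form of one. A Minty solution is a point $y\in K$ with $f(x)^t(y-x)\le0$ for all $x\in K$, so it survives every cut. Given that one exists, Anagnostides, Farina, Sandholm and Zhang [1] solve Lipschitz problems in polynomial time. Soleymani, Farina and Jaillet [12] treat set-valued problems with $O(n\log(n/\epsilon))$ calls (other parameters fixed) to a resolvent oracle and a linear optimization oracle.

A quasimonotone problem need not have a Minty solution. In that case the methods of [1] and [12] may end with only a certificate that none exists. Projection methods such as that of Ye and He [15] also assume one. Two questions arise:

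- *Does the iteration bound of [8] hold when no point survives all the cuts?*
- *Can it bound all oracle calls, with no optimization over $K$ hidden inside an iteration?*

Under the assumptions of Section 2, which also defines the input size $L_2$, we prove the following.

1. For continuous quasimonotone $f$, $O(nL_2)$ evaluations of $f$ and $O(nL_2)$ separation calls suffice (Theorem 5.1). For the problems of [8], $L_2=O(L_1)$ in the nontrivial parameter range.
2. Both worst-case orders are optimal for deterministic algorithms, even for strongly-f-monotone functions (Theorem 5.2).
3. For bounded quasimonotone $f$ with no continuity, $O(nL_2)$ separation calls and $O(n^2L_2^2)$ evaluations give a solution in a relaxed sense (Theorem 5.3).

Several ingredients are borrowed. Deepening a cut by a short descent step, and extracting a strict infeasibility certificate from such cuts, are ideas of [1]. Replacing $K$ by a polytope of accumulated cuts is a standard device; see, for example, [16]. Lemma 4.1 is the argument that Aussel and Hadjisavvas [2] use to prove existence of solutions. Lemma 4.2 is a constructive form of the fact that the transpose of a semimonotone matrix is semimonotone [3, Section 3.9]; see also [13].

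Our contribution has two parts. First, transposition turns the certificate of [1] into the configuration of [2], and hence into an exact solution. Second, making feasibility cuts for a slowly growing copy of $K$ lets each iteration use at most one separation call.

**Definition 1** ([7]). *The function $f$ is quasimonotone on $K$ if, for all $x,y\in K$,*

$$f(x)^t(y-x)>0\ \Longrightarrow\ f(y)^t(y-x)\ge0.$$

We write $\|\cdot\|$ for the Euclidean norm, $S(z,r)$ for the closed ball of radius $r$ about $z$, and $e_j$ for the $j$th unit vector. Inequalities between vectors or matrices hold entrywise, and $\log$ has base 2.

Section 2 defines the input size and Section 3 presents the algorithm. Section 4 examines quasimonotonicity. Section 5 proves the upper and lower bounds, and Section 6 lists open questions.

## 2 The input size of a quasimonotone VIP

**ASSUMPTIONS**

**A1.** The set $K$ is compact and convex, lies in $C=[-R,R]^n$, and contains a ball of radius $r>0$. We know $R$ and $r$, but not the center of the ball. Given $x\in R^n$, a separation oracle either confirms that $x\in K$ or reports that $x\notin K$ and returns $c\ne0$ with $c^ty\le c^tx$ for all $y\in K$.

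**A2.** The function $f$ is quasimonotone on $K$, and $\|f(x)\|\le M$ on $K$ for a known $M$. We may evaluate $f$ only at points of $K$.

**A3.** The function $f$ is continuous on $K$.

As in [8], oracle answers are exact and we count operations on real numbers. Let $D=2\sqrt nR$ be the diameter of $C$. We assume $0<\epsilon\le MD$, since otherwise every feasible point is $\epsilon$-near optimal. By uniform continuity, some $\delta\in(0,D]$ satisfies

$$\|f(x)-f(y)\|\le\frac{\epsilon}{8D}\quad\text{whenever } x,y\in K,\ \|x-y\|\le\delta. \tag{2}$$

We treat $\delta$ as known until Remark 1 of Section 5.2, which removes this requirement.

**Definition 2.** *The size of the problem is*

$$L_2=\log\frac Dr+\log\frac{MD}{\epsilon}+\log\frac D\delta .$$

All three terms are nonnegative, and the first is at least $1+\frac12\log n$.

**Remark.** If $f$ has Lipschitz constant $\Lambda$, we may take $\delta=\min\{D,\epsilon/(8\Lambda D)\}$. Thus $L_2$ is logarithmic in $1/\epsilon$, as it also is for Hölder continuous functions.

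A strongly-f-monotone function is monotone and has $\Lambda=1/\alpha$. With $R=2^L$ and $r=2^{-l}$, the size used in [8] is

$$L_1=\log 9+\log\frac Rr+\log\frac{MR}{\epsilon}+\log\frac{R^2}{\alpha\epsilon}.$$

In the nontrivial range $\epsilon\le\min\{MR,R^2/\alpha\}$ we have $L_2\le L_1+2\log n+4$. Since [8] assumes $L\ge\log n+3$ and $l>0$, it follows that $L_2=O(L_1)$.

## 3 A geometric framework for solving the quasimonotone VIP

### 3.1 Cutting schemes and an interior point

We use only the following properties of the "nice" sets and centers of [8].

**Definition 3.** *A cutting scheme with constants $b\in[\frac12,1)$ and $\kappa\ge1$ starts from a compact convex set $P_0\supseteq C$ and a center $x^0$. Given any $c_k\ne0$, it produces a compact convex set*

$$P_{k+1}\supseteq P_k\cap\{y:\ c_k^t(y-x^k)\le0\}$$

*and a center $x^{k+1}$. For every $k$, $vol(P_k)\le b^k\,vol(S(0,\kappa R))$. We put $\nu=n/\ln(1/b)$.*

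Note that $\nu>n$. In order estimates we assume $\log(\kappa\nu)=O(\log(D/r))$, which holds whenever $\kappa$ and $\nu$ are polynomially bounded in $n$. Comparing volumes gives the one consequence we need:

$$\text{if } P_k \text{ contains a ball of radius } h, \text{ then } k\le\nu\ln(\kappa R/h). \tag{3}$$

**LEMMA 3.1.** *Under A1, at most $2n+2\nu\ln(2\kappa R/r)$ separation calls suffice to find a point $o$ with $S(o,\rho)\subseteq K$, where $\rho=r/(2n)$.*

**Proof.** The set $K^-=\{y:S(y,r/2)\subseteq K\}$ lies in $C$ and contains a ball of radius $r/2$. Start a cutting scheme and set $j=1$. At the current center $x$, test the two points $x\pm(r/2)e_j$. If both are feasible, record $u^j=x$ and increase $j$.

Otherwise the oracle returns a vector $c$ for one of these points, say $v$. For $y\in K^-$,

$$c^ty+\tfrac r2\|c\|\le c^tv\le c^tx+\tfrac r2\|c\|.$$

Thus the cut through $x$ with normal $c$ retains $K^-$, and we make it. By (3), at most $\nu\ln(2\kappa R/r)$ cuts occur.

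Once $u^1,\dots,u^n$ are recorded, let $o$ be their average. For every $\xi\in[-1,1]^n$,

$$o+\rho\xi=\frac1n\sum_j\Big(u^j+\frac r2\xi_je_j\Big)\in K.$$

Q.E.D.

### 3.2 The algorithm

With $o$ and $\rho$ as in Lemma 3.1, define

$$\sigma=\frac{\epsilon}{2MD},\qquad \Theta=\frac{32\kappa RD^2}{\delta\sigma^2\rho^2},\qquad N=\lceil2\nu\ln(2\nu\Theta)\rceil,$$

$$\tau=\frac{\delta\sigma\rho}{2ND^2},\qquad\gamma=\frac{\tau\epsilon}{16}.$$

Then $\sigma\le\frac12$, $\tau\le1$, and $N=O(\nu L_2)$. For $0\le k\le N$ let

$$s_k=1-\sigma+\frac{k\sigma}{2N},\qquad K_k=o+s_k(K-o).$$

These copies of $K$ increase with $k$. Convexity and $S(o,\rho)\subseteq K$ give

$$S(o,\tfrac\rho2)\subseteq K_0,\qquad K_k+S(0,\tfrac{\sigma\rho}{2N})\subseteq K_{k+1},\qquad K_N+S(0,\tfrac{\sigma\rho}2)\subseteq K. \tag{4}$$

One oracle call at $o+(x-o)/s_k$ solves the separation problem for $x$ and $K_k$.

Besides the sets $P_k$, the algorithm keeps a polytope $Q_k$ formed from the feasibility cuts alone. We let $OC$ be the set of iterations that make an optimality cut.

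**THE ALGORITHM**

**INITIALIZATION.** Compute $o$. Start a new copy of the cutting scheme and set $Q_0=C$.

**ITERATION $k$**, for $k=0,\dots,N-1$. Execute the first part that applies, and then pass $c_k$ to the cutting scheme.

*Part a (stored cut).* If $x^k$ violates an inequality $c^ty\le\beta$ of $Q_k$, set $c_k=c$ and $Q_{k+1}=Q_k$.

*Part b (feasibility cut).* If $x^k\notin K_k$, let $c_k$ be the vector returned by the oracle, and set

$$Q_{k+1}=Q_k\cap\{y:\ c_k^t(y-x^k)\le0\}.$$

*Part c (optimality cut).* Evaluate $f(x^k)$ and find $z^k\in Q_k$ with

$$f(x^k)^tz^k\le\min_{z\in Q_k}f(x^k)^tz+\epsilon/4.$$

If $f(x^k)^t(x^k-z^k)\le\epsilon/4$, **STOP** and return $x^k$. Otherwise set

$$w^k=x^k+\tau(z^k-x^k),\qquad c_k=f(w^k),\qquad Q_{k+1}=Q_k.$$

**FINAL STEP.** If the algorithm has not stopped, form the square matrix

$$A_{ij}=f(w^i)^t(w^j-w^i),\qquad i,j\in OC.$$

Find $p\ge0$ with $p^tA>0$. Use Lemma 4.2 to convert $p$ into a probability vector $\lambda$ such that $(A\lambda)_i>0$ whenever $\lambda_i>0$. Return $x^*=\sum_i\lambda_iw^i$.

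Section 5 shows that all these steps are well defined. The stopping test in Part c is a linear program over inequalities already at hand, so it makes no separation call.

## 4 Quasimonotonicity and inconsistent cuts

Monotone and pseudomonotone functions are quasimonotone. Under A1 and A3 they have Minty solutions, but a general quasimonotone function may not.

**EXAMPLE.** Let $K=[-2,2]^2$, $a^1=(1,0)$ and $u^1=(-\frac12,1)$. Obtain $a^2,u^2$ and $a^3,u^3$ by rotating through $120^\circ$ and $240^\circ$. Define the Lipschitz function

$$f(x)=\sum_{i=1}^3\max\{0,\tfrac1{25}-\|x-a^i\|\}\,u^i .$$

A violation of Definition 1 needs both $f(x)^t(y-x)$ and $f(y)^t(x-y)$ to be positive. This is impossible if $f$ vanishes at either point, or if both points lie in the same ball $S(a^i,\frac1{25})$.

For two different balls, take indices modulo 3 and note that

$$(u^i)^t(a^{i-1}-a^i)=\tfrac34-\tfrac{\sqrt3}2<-\tfrac1{10}.$$

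Moving both points within their balls changes this quantity by at most $\frac2{25}\|u^i\|<\frac1{10}$. Hence $f$ is quasimonotone. However, $\sum_i(u^i)^t(y-a^i)=\frac32$ for every $y$. The three cuts at $a^1,a^2,a^3$ therefore remove the whole plane.

The next lemma shows how such cuts can still locate a solution.

**LEMMA 4.1** (after [2]). *Let $f$ be quasimonotone on the convex set $K$. Let $y=\sum_{i\in I}\lambda_iw^i$ be a finite convex combination of points of $K$, and suppose that*

$$f(w^i)^t(y-w^i)>0\quad\forall i\in I. \tag{5}$$

*Then $f(y')^t(y'-y)\ge0$ for all $y'\in K$ sufficiently close to $y$. If $f$ is continuous, then $y$ solves $VI(f,K)$. If in addition $y$ is interior to $K$, then $f(y)=0$.*

**Proof.** The finitely many strict inequalities (5) remain true with $y'$ in place of $y$ when $y'$ is close to $y$. Quasimonotonicity gives $f(y')^t(y'-w^i)\ge0$ for all $i\in I$. Averaging with weights $\lambda_i$ proves the first assertion.

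For $x\in K$, apply it to $y'=y+\theta(x-y)$, divide by $\theta>0$, and let $\theta\to0$. Continuity gives $f(y)^t(x-y)\ge0$. At an interior point this forces $f(y)=0$. Q.E.D.

Inconsistency of the cuts says that a nonnegative combination of the *rows* of $A$ is positive. Condition (5) asks for a combination of the *columns* that is positive on its own support. The following lemma passes from one to the other.

**LEMMA 4.2.** *Let $A$ be a real $m\times m$ matrix, and let $p\ge0$ satisfy $p^tA>0$. In $O(m^4)$ arithmetic operations we can find a probability vector $\lambda$ such that $(A\lambda)_i>0$ whenever $\lambda_i>0$.*

**Proof.** Restrict $p$ to its support $I$, and let $B$ be the principal submatrix of $A$ indexed by $I$. Then $I\ne\emptyset$, $p>0$ and $p^tB>0$.

Suppose that $B$ is nonsingular and $B^{-1}\ge0$. Let $\mathbf 1$ be the vector of ones. The vector $\mu=B^{-1}\mathbf 1$ is nonnegative and nonzero, and $B\mu>0$. Normalizing $\mu$ and extending it by zeros gives $\lambda$.

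Otherwise there is a vector $q$ that has a negative entry and satisfies $q^tB\ge0$. If $B$ is singular, take a nonzero left null vector with a suitable sign. If $B$ is nonsingular, let $q^t$ be a row of $B^{-1}$ with a negative entry. Set

$$p'=p+\theta q,\qquad \theta=\min\{-p_i/q_i:\ q_i<0\}.$$

Then $p'\ge0$ and $p'$ has a zero entry. Also $(p')^tB\ge p^tB>0$, so $p'\ne0$. We may therefore repeat the argument with $B$ and $p'$ in place of $A$ and $p$.

The support shrinks in every round, so there are at most $m$ rounds. Each costs $O(m^3)$ operations by Gaussian elimination. Q.E.D.

## 5 Complexity and convergence analysis

### 5.1 Analysis of the iterations

This subsection uses A1, the bound $M$, and (2). It does not use quasimonotonicity.

**LEMMA 5.1.** *The following hold throughout the algorithm.*

*(a) $K_0\subseteq Q_k\subseteq C$, and $w^j\in Q_k\cap K_k$ for all $j\in OC$ with $j<k$. In particular, $f$ is evaluated only in $K$.*

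*(b) A point returned in Part c is $\epsilon$-near optimal.*

*(c) Every $k\in OC$ satisfies*

$$f(w^k)^t(x^k-w^k)>2\gamma, \tag{6}$$

*and so $c_k\neq0$.*

**Proof.** (a) We use induction on $k$, the case $k=0$ being clear. Part a changes nothing, and $K_k\subseteq K_{k+1}$. The inequality added in Part b is valid on $K_k$, which contains $K_0$ and all earlier points $w^j$.

In Part c, both $x^k$ and $z^k$ lie in $Q_k$, so $w^k\in Q_k=Q_{k+1}$. Moreover,

$$\|w^k-x^k\|\le\tau D\le\min\Big\{\delta,\frac{\sigma\rho}{2N}\Big\}. \tag{7}$$

Since $x^k\in K_k$, (4) gives $w^k\in K_{k+1}$.

(b) Each $y\in K$ is within $\sigma D$ of the point $o+s_0(y-o)\in K_0\subseteq Q_k$. As $M\sigma D=\epsilon/2$, every vector $u$ with $\|u\|\le M$ satisfies

$$\max_{y\in K}u^t(x^k-y)\le\max_{z\in Q_k}u^t(x^k-z)+\frac\epsilon2. \tag{8}$$

If the algorithm stops, the maximum on the right is at most $\epsilon/2$ for $u=f(x^k)$.

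(c) By (2), (7) and the failure of the stopping test,

$$f(w^k)^t(x^k-z^k)>\frac\epsilon4-\frac{\epsilon}{8D}D=\frac\epsilon8.$$

Multiplying by $\tau$ gives (6). Q.E.D.

Part (a) is the reason for enlarging $K_k$. A descent step may leave the current copy of $K$, but it lands in the next copy, so no later feasibility cut removes it.

**Proposition 5.1.** *If the algorithm completes $N$ iterations, then $OC\ne\emptyset$ and some probability vector $p$ satisfies $(p^tA)_j>\gamma$ for all $j\in OC$.*

**Proof.** We first claim that

$$\text{for every } y\in Q_N \text{ there is } i\in OC \text{ with } f(w^i)^t(y-w^i)>\gamma. \tag{9}$$

Suppose that (9) fails at $y$. Put $\theta=\gamma/(MD)=\tau\sigma/8$, and consider the ball

$$Y=(1-\theta)y+\theta S(o,\rho/2).$$

By (4) and Lemma 5.1(a), $Y\subseteq Q_N\subseteq P_0$. Thus $Y$ satisfies every cut made in Parts a and b.

Each $y'\in Y$ is within $\theta D$ of $y$. For $i\in OC$, (6) therefore gives

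$$f(w^i)^t(y'-w^i)\le\gamma+M\theta D=2\gamma<f(w^i)^t(x^i-w^i).$$

This says that $c_i^t(y'-x^i)<0$. Hence $Y$ satisfies the optimality cuts too, and $Y\subseteq P_N$.

The radius of $Y$ is $\tau\sigma\rho/16=\kappa R/(\Theta N)$, so (3) yields $N\le\nu\ln(\Theta N)$. On the other hand, $\ln N\le N/(2\nu)+\ln(2\nu)-1$, and so

$$\nu\ln(\Theta N)\le\frac N2+\nu\ln(2\nu\Theta)-\nu<N.$$

This contradiction proves (9). Since $Q_N\ne\emptyset$, it follows that $OC\ne\emptyset$.

Now let $\lambda$ be any probability vector on $OC$. By Lemma 5.1(a), $y=\sum_j\lambda_jw^j$ lies in $Q_N$, and

$$(A\lambda)_i=f(w^i)^t(y-w^i). \tag{10}$$

By (9), compactness, and the minimax theorem for matrix games,

$$\max_p\min_j(p^tA)_j=\min_\lambda\max_i(A\lambda)_i>\gamma.$$

Q.E.D.

### 5.2 The general convergence theorem

**THEOREM 5.1.** *Assume A1–A3. With any cutting scheme, the algorithm returns either an $\epsilon$-near optimal solution in Part c, or a point $x^*\in K$ with $f(x^*)=0$ in the final step. It uses at most*

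$$2N \text{ evaluations of } f\qquad\text{and}\qquad N+2n+2\nu\ln(2\kappa R/r) \text{ separation calls.}$$

*Both numbers are $O(nL_2/\log(1/b))$ when $\log(\kappa\nu)=O(\log(D/r))$. The work outside the oracles and the cutting scheme is polynomial in $n$, $N$ and $L_2$.*

*In particular, Vaidya's scheme gives a deterministic algorithm with $O(nL_2)$ evaluations, $O(nL_2)$ separation calls, and a number of arithmetic operations polynomial in $n$ and $L_2$.*

**Proof.** Lemma 5.1(b) covers termination in Part c. Otherwise Proposition 5.1 supplies $p$, and Lemma 4.2 supplies $\lambda$. By (10), the point $x^*$ satisfies (5), with $I$ the support of $\lambda$. By Lemma 5.1(a), $x^*\in K_N$, so $x^*$ is interior to $K$ by (4). Lemma 4.1 now gives $f(x^*)=0$.

An iteration makes at most one separation call and two evaluations. The final step makes none. Adding the calls of Lemma 3.1 gives the stated counts.

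It remains to bound the arithmetic work. The ellipsoid method optimizes a linear or an explicit piecewise linear convex function over a polytope in a number of operations polynomial in the dimension, the number of inequalities and pieces, and the logarithms of the radius ratio and inverse relative accuracy [11]. We use it twice.

- The program in Part c has at most $2n+N$ inequalities. Its feasible set lies between $S(o,\rho/2)$ and $C$, its objective has norm at most $M$, and the required accuracy is $\epsilon/4$.
- To find $p$, it suffices to maximize $\min_j(p^tA)_j$ over a simplex with at most $N$ vertices to accuracy $\gamma$. Here $|A_{ij}|\le MD$ and $\log(MD/\gamma)=O(L_2+\log N)$.

Lemma 4.2 adds $O(N^4)$ operations. Finally, Vaidya's method [14] is a cutting scheme with an absolute constant $b<1$, polynomially bounded $\kappa$, and polynomial work per cut. (Its steps that delete a constraint are performed between consecutive cuts.) Q.E.D.

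**Remarks.**

1. *The radius $\delta$ need not be known.* Property (2) was used only to prove (6), which the algorithm can check. Let $L_0$ be the sum of the first two terms of $L_2$. For $j=0,1,\dots$, run the algorithm with trial value $\delta_j=D\,2^{-2^jL_0}$, and abandon the run if (6) fails. Every completed run is correct, and a run is completed at the latest when $\delta_j\le\delta$. Run $j$ makes $O(\nu2^jL_0)$ calls, so the total remains $O(\nu L_2)$.

2. *Quasimonotonicity need not be verified.* Drop it, keep the other assumptions and (2), and suppose that $x^*$ is not $\epsilon$-near optimal. Then $\|f(x^*)\|>\epsilon/D$. Let $\mu=\min\{(A\lambda)_i:\lambda_i>0\}$ and put

   $$y=x^*-\theta\frac{f(x^*)}{\|f(x^*)\|},\qquad\theta=\min\Big\{\delta,\frac{\sigma\rho}2,\frac{\mu}{2M}\Big\}.$$

   Then $y\in K$, and $f(w^i)^t(y-w^i)>0$ whenever $\lambda_i>0$. By (2),

   $$\sum_i\lambda_if(y)^t(w^i-y)=f(y)^t(x^*-y)>0.$$

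   Thus two more evaluations exhibit a pair $(w^i,y)$ that violates Definition 1.

3. *Problems with a Minty solution.* Such problems need not be quasimonotone. If we allow linear optimization over $K$, as [8] does, we can take $Q_k=K_k=K$ and omit Part a. Lemma 5.1 and Proposition 5.1 still hold. A Minty solution would contradict (9), so it forces termination in Part c; this is the argument of [1]. For quasimonotone $f$, the final step still returns an exact solution by Lemma 4.1. This variant solves both classes with $O(\nu L_2)$ evaluations, but the bound on separation calls no longer applies.

### 5.3 Four geometric algorithms and matching lower bounds

The four methods examined in [8, Section 5.3] are cutting schemes with polynomially bounded $\kappa$ when started from a cube, ball or simplex enclosing $C$. Table I records what Theorem 5.1 gives for them.

**Table I: Oracle calls under A1–A3.**

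| Cutting scheme | $\nu$ | Evaluations of $f$ | Separation calls |
|---|---|---|---|
| Centers of gravity | $O(n)$ | $O(nL_2)$ | $O(nL_2)$ |
| Ellipsoid method | $O(n^2)$ | $O(n^2L_2)$ | $O(n^2L_2)$ |
| Inscribed ellipsoids | $O(n)$ | $O(nL_2)$ | $O(nL_2)$ |
| Vaidya's algorithm | $O(n)$ | $O(nL_2)$ | $O(nL_2)$ |

The order $nL_2$ cannot be improved. The proof adapts the resisting oracles of Nemirovski and Yudin [11] and the local smoothing used by Guzmán and Nemirovski [6]. We include it to verify the bound for our solution concept and input size.

**THEOREM 5.2.** *Let $n$ and $J$ be positive integers.*

*(a) Let $K=[-1,1]^n$, $\epsilon=32^{-J}$ and $\alpha=\epsilon/(2n)$. Consider the functions with $\|f\|\le1$ that are strongly-f-monotone with constant $\alpha$. A deterministic algorithm that finds an $\epsilon$-near optimal solution for all of them makes at least $nJ$ evaluations in the worst case.*

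*(b) Let $f=e_1$, and let $K\subseteq[-1,1]^n$ be an unknown cube of side $2^{-J}$. A deterministic algorithm needs at least $nJ$ separation calls in the worst case even to return a feasible point.*

*In both families $L_2=O(J+\log n)$, taking $\epsilon=1$ in (b). For $J\ge\log n$, both bounds are therefore $\Omega(nL_2)$.*

**Proof.** (a) Put

$$h_j=\tfrac12 16^{-j},\qquad \eta_j=2^{-j}h_j,\qquad v_j=\tfrac18\sum_{i<j}\eta_i .$$

Then $v_{j'}-v_j\le\eta_j/7$ for $j'\ge j$, and $\sum_{i>j}h_i=h_j/15$.

Divide the first $nJ$ queries into rounds $j=0,\dots,J-1$, each with steps $m=0,\dots,n-1$. The adversary builds points $a^0=0,a^1,\dots,a^J$, one coordinate at a time. Let $x$ be the query at step $m$ of round $j$. Among the coordinates not yet used in this round, choose $i$ to maximize $|x_i-a^j_i|$. Set $a_i^{j+1}=a_i^j\pm h_j$, with the sign chosen so that

$$|x_i-a_i^{j+1}|=|x_i-a_i^j|+h_j.$$

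Define the convex, 1-Lipschitz piece

$$g_{j,m}(y)=v_j+2^{-j}|y_i-a_i^{j+1}|-\frac{m\eta_j}{8n}.$$

Let $\hat g$ be the maximum of the pieces defined so far, and let $g$ be the maximum of all $nJ$ pieces.

We show that later pieces do not matter near $x$. Let $d=\|x-a^{j+1}\|_\infty\ge h_j$. By the choice of $i$, this norm is attained at a coordinate used by step $m$ of round $j$. Hence

$$\hat g(x)\ge v_j+2^{-j}d-\eta_j/8\ge v_j+7\eta_j/8. \tag{11}$$

At $x$, a later piece of round $j$ is at most $g_{j,m}(x)-\eta_j/(8n)$. A piece of a later round is at most

$$v_j+\eta_j/7+2^{-j-1}(d+h_j/15).$$

By the first inequality of (11), this lies below $\hat g(x)$ by at least $(\frac12-\frac18-\frac17-\frac1{30})\eta_j>\eta_j/8$. So every later piece lies below $\hat g$ at $x$ by at least $\eta_{J-1}/(8n)=4\alpha$. It follows that $g=\hat g$ on $S(x,2\alpha)$.

Let

$$G(x)=\min_y\Big\{g(y)+\frac{\|x-y\|^2}{2\alpha}\Big\},\qquad f=\nabla G.$$

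By the standard properties of this Moreau envelope, $G$ is convex, $g-\alpha/2\le G\le g$, $\|f\|\le1$, and $f$ is strongly-f-monotone with constant $\alpha$. The minimizing point is $x-\alpha f(x)$, which lies within $\alpha$ of $x$. It is therefore also a local, and hence global, minimizer when $\hat g$ replaces $g$. Thus the adversary can return $f(x)$ before choosing the later pieces.

The point $a^J$ lies in $K$. At $a^J$, each piece of round $j'$ is at most $v_{j'}+\eta_{j'}/15\le v_J$. Hence $g(a^J)\le v_j+\eta_j/7$. With (11) and $\eta_j\ge16\epsilon$, we obtain

$$f(x)^t(x-a^J)\ge G(x)-G(a^J)\ge\Big(\frac78-\frac17\Big)\eta_j-\frac\alpha2>\epsilon.$$

So none of the first $nJ$ queries is $\epsilon$-near optimal. If the algorithm makes fewer than $nJ$ queries, treat its output as the next one and complete the construction with arbitrary queries. The output is then incorrect.

(b) The adversary keeps a box, initially $[-1,1]^n$, and cycles through the coordinates. Given a query $x$, it bisects the box in the current coordinate $i$. If $x_i$ is at least the midpoint, it keeps the lower half and answers $e_i$. Otherwise it keeps the upper half and answers $-e_i$.

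After $nJ$ queries the box is a cube of side $2^{1-J}$. Let $K$ be the concentric cube of half that side. All answers are valid for $K$, and no query lies in $K$. We treat an early output as in (a). Q.E.D.

### 5.4 Discontinuous problem functions

Without A3, an $\epsilon$-near optimal solution may not exist. We use a relaxation in the manner of Goldstein [5]. Now $\delta\in(0,D]$ is a freely chosen tolerance, and $L_2$ is defined as before. Let $U(x)$ be the closed convex hull of $f(K\cap S(x,\delta))$. We call $x\in K$ *$(\delta,\epsilon)$-near optimal* if some $u\in U(x)$ satisfies $u^t(x-y)\le\epsilon$ for all $y\in K$.

**THEOREM 5.3.** *Under A1 and A2, a $(\delta,\epsilon)$-near optimal solution can be found with $O(nL_2)$ separation calls, $O(n^2L_2^2)$ evaluations, and a number of arithmetic operations polynomial in $n$ and $L_2$.*

**Proof.** Use Vaidya's scheme. Replace Part c by an inner search that runs a new copy of the scheme. At an inner center $z\notin Q_k$, cut with a violated inequality of $Q_k$. At a center $z\in Q_k$, evaluate $u=f(w)$ at $w=x^k+\tau(z-x^k)$. As in (7), $w\in Q_k\cap K_{k+1}$ and $u\in U(x^k)$. There are three cases.

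- If $u=0$, return $x^k$, which is $(\delta,\epsilon)$-near optimal.
- If $u^t(x^k-z)>\epsilon/8$, end the search with $w^k=w$, $c_k=u$ and $Q_{k+1}=Q_k$. Then (6) holds.
- Otherwise cut through $z$ with normal $u$.

If the search makes more than $\nu\ln(4\kappa R/(\sigma\rho))$ cuts, return $x^k$.

To justify this last rule, suppose that $x^k$ is not $(\delta,\epsilon)$-near optimal. By (8) and the minimax theorem, some $z^*\in Q_k$ satisfies $u^t(x^k-z^*)\ge\epsilon/2$ for all $u\in U(x^k)$. The ball

$$(1-\tfrac\sigma2)z^*+\tfrac\sigma2S(o,\rho/2)$$

lies in $Q_k$, and each of its points $z'$ satisfies $u^t(x^k-z')\ge\epsilon/4$ for all these $u$. It therefore survives every inner cut. Its radius is $\sigma\rho/4$, so by (3) the limit on the number of cuts is not exceeded.

Lemma 5.1(a) and (6) remain valid, and so does Proposition 5.1. If the final step is reached, $x^*$ is interior to $K$ and satisfies (5). By Lemma 4.1, $f(x^*+\theta d)^td\ge0$ for every direction $d$ and all small $\theta>0$. Hence no $d$ has $u^td<0$ for all $u\in U(x^*)$, and the separation theorem gives $0\in U(x^*)$.

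Each inner search makes $O(nL_2)$ evaluations and no separation call. The bounds follow. Q.E.D.

## 6 Conclusions and open questions

For convex bodies given by separation oracles, continuous quasimonotone variational inequalities have deterministic worst-case oracle complexity of order $nL_2$, the same as strongly-f-monotone ones. The cuts need not preserve any solution. If the stopping test never succeeds, they become inconsistent after $O(nL_2)$ steps and then determine an exact solution.

Three questions remain open.

1. *Do $O(nL_2)$ calls to both oracles suffice when we assume only continuity and a Minty solution?* Our feasibility cuts may remove such a solution if it lies near the boundary of $K$.
2. *Can the number of evaluations in Theorem 5.3 be reduced to $O(nL_2)$?*
3. *Can the linear program in Part c be replaced by a test that costs no more than one step of the cutting scheme?*
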